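\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The error of image registration at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two noisy images are usually registered by shifting one until it best matches the other. Clement, Bierbaum and Sethna predicted from a truncated expansion that the error of this method grows quadratically with the noise. We determine the error at every noise level for large periodic images whose mismatch grows with the shift, in any dimension and without assuming Gaussian noise. Below one pixel we prove the prediction, with a finite-size error bound. Near one pixel a different universal law takes over. Beyond one pixel the estimate behaves, in all its moments, like a sample from a Boltzmann distribution whose energy is the noiseless mismatch and whose temperature is explicit. For an oversampled smooth scene the predicted variance is asymptotically correct if and only if it is small compared with a squared pixel. Otherwise it is strictly too large, and the true error returns to linear growth, up to a logarithm, until registration fails. At large noise we also find the error distribution for arbitrary images.
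\end{abstract}

\section{Introduction}

To register two images is to estimate the displacement between them from noisy pixels. The task arises whenever weak exposures must be combined, as in electron microscopy, astronomy and burst photography. The standard method minimizes the squared difference between one image and a shifted copy of the other. Clement, Bierbaum and Sethna~\cite{cbs} expanded this objective about the true shift and obtained the variance per coordinate
\begin{equation}
\sigma_\Delta^2\approx 2\frac{\sigma^2}{D^2}+\frac{N\pi^2}{3}\frac{\sigma^4}{D^4},
\label{eq:cbs}
\end{equation}
where $\sigma$ is the noise level, $N$ the number of pixels and $D^2$ the image roughness. The first term is the Cram\'er--Rao bound (CRB) for an unknown image~\cite{aguerrebere}, and the second explains why the method misses it. Their expansion has no remainder estimate. They also reported that it departs from simulation for a large oversampled image at high noise, and left that regime open.

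Small-error formulas for correlators go back to Knapp and Carter~\cite{knapp}. Large errors have been studied through lower bounds~\cite{weiss,aguerrebere}, through approximations that divide the search range into intervals~\cite{ianniello,mallat}, and by analogy with disordered systems~\cite{merhav}. Rigorous limit theorems and risk expansions exist for filtered estimators in the regime where the estimate can be linearized~\cite{gamboa,dgt,dalalyan}. Romanov, Bendory and Ordentlich~\cite{romanov} found recovery thresholds for white signals and integer shifts, and Balanov, Huleihel and Bendory~\cite{balanov} applied Gumbel limits to the alignment of pure noise with a template. The closest mathematics comes from Burgers turbulence, where one maximizes a stationary Gaussian field minus a parabola~\cite{bec}. The logarithmic scaling of that maximizer is due to Kida~\cite{kida}, and Molchanov, Surgailis and Woyczynski~\cite{msw} proved it using Poisson limits for high peaks. We borrow this idea. In registration the field is a bilinear form in the noise, and the parabola is replaced by a function that depends on the image and on its size.

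Here we prove Eq.~\eqref{eq:cbs}, locate the point where it fails, and find what replaces it. The controlling parameter is $\lambda=\sigma^2\sqrt N/D^2$. Theorem~\ref{thm:main} gives the mean squared error, with its exact leading constant, for small, moderate and large $\lambda$. Theorem~\ref{thm:all} gives the error distribution at large $\lambda$ with no hypothesis on the shape of the image. For a smooth isotropic scene, Theorem~\ref{thm:smooth} shows that the term $\pi^2\lambda^2/3$ in Eq.~\eqref{eq:cbs} crosses over to $\lambda/\sqrt{d\log\lambda}$ in dimension $d$, and that registration fails when $\sigma^2$ reaches the order $\sqrt{N\log N}$. We finish with consequences for coarse graining, for the Super Registration method of~\cite{cbs}, and for images with power-law spectra.

\section{Theory of the correlation landscape}

Fix $d\ge1$, let $n\ge3$ be odd, and put $N=n^d$. Shifts are measured in pixels and lie on the torus $\TT=(\RR/n\ZZ)^d$, which we represent by $[-n/2,n/2)^d$. The latent image $I\in\RR^N$ is non-constant. Its unitary Fourier coefficients are $I_k$, where $k=2\pi j/n$, $j\in\ZZ^d$ and $|j|_\infty<n/2$. The Fourier shift $T_t$ multiplies $I_k$ by $e^{-ik\cdot t}$; it is real and orthogonal because $n$ is odd. We observe
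\begin{equation}
\phi=I+\sigma\xi,\qquad \psi=T_\Delta I+\sigma\eta .
\end{equation}
The $2N$ entries of $\xi$ and $\eta$ are independent, with mean zero and variance one. For each $p$ their $p$th absolute moments are bounded by a fixed constant. The standard estimate $\hat\Delta$ is any measurable minimizer of $\|\psi-T_t\phi\|^2$ over $\TT$, and its error is $\tau=\hat\Delta-\Delta\in\TT$.

Define the noiseless mismatch, the roughness matrix and the mean roughness by
\begin{equation}
\rho(t)=\tfrac12\|T_tI-I\|^2=\sum_k|I_k|^2(1-\cos k\cdot t),\qquad
H=\sum_k kk^T|I_k|^2,\qquad D^2=\frac{\tr H}{d},
\end{equation}
and set
\begin{equation}
s=\sigma^2\sqrt N,\qquad \lambda=s/D^2,\qquad g=\rho/s .
\end{equation}
Expanding $\psi\cdot T_{\Delta+t}\phi/s$ and dropping terms independent of $t$, we see that $\tau$ maximizes
\begin{equation}
F(t)=-g(t)+L(t)+Q(t),
\end{equation}
where
\begin{equation}
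L(t)=\frac{\sigma}{s}\big[\xi\cdot(T_{-t}I-I)+\eta\cdot T_\Delta(T_tI-I)\big],\qquad
Q(t)=N^{-1/2}\,\eta\cdot T_{\Delta+t}\xi .
\end{equation}
The field $Q$ varies on the scale of one pixel, however smooth the image is. We will compare it with the smooth, centered, stationary Gaussian field $G$ on $\RR^d$ whose covariance is
\begin{equation}
r(t)=\prod_{i=1}^d\frac{\sin\pi t_i}{\pi t_i}.
\end{equation}

We write $\av{\cdot}$ for the noise average and $\|X\|_p=\av{|X|^p}^{1/p}$. Constants $c,C>0$ may depend on $d$, the moment bounds, the constants in Eq.~\eqref{eq:growth} when it is assumed, and any fixed exponents. In limits, $n$, $I$, $\sigma$, $\Delta$ and the noise distributions may all vary. We write $a\asymp b$ for $ca\le b\le Ca$. For positive definite matrices, $A\sim B$ means $B^{-1/2}AB^{-1/2}\to\Id$.

\subsection{Images whose mismatch grows with the shift}

No variance formula in terms of $H$ alone can hold for an image that nearly repeats itself. Except in Theorem~\ref{thm:all}, we exclude such images by a \emph{growth condition}: for fixed $c_0\in(0,1]$ and $\alpha\in(0,2]$,
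\begin{equation}
\rho(t')\ge c_0\,(|t'|/|t|)^\alpha\rho(t)\qquad\text{whenever } 0<|t|\le|t'|,\quad t,t'\in\TT.
\label{eq:growth}
\end{equation}
Section~\ref{sec:examples} verifies it for smooth scenes and for the power spectrum used in~\cite{cbs}.

The function $\sqrt\rho$ is subadditive, so $\rho(t')\le m^2\rho(t'/m)$ for positive integers $m$. Taking $m=\lceil|t'|/|t|\rceil$ and using Eq.~\eqref{eq:growth} gives the reverse bound
\begin{equation}
\rho(t')\le C(|t'|/|t|)^2\rho(t)\qquad (0<|t|\le|t'|).
\label{eq:reverse}
\end{equation}
Letting $|t|=|t'|\to0$ in Eq.~\eqref{eq:growth} shows that all eigenvalues of $H$ are of order $D^2$. Since $1-\cos x\asymp x^2$ on $[-\pi,\pi]$, we have $\rho(t)\asymp D^2|t|^2$ for $|t|\le d^{-1/2}$. Hence on all of $\TT$
\begin{equation}
c\min(|t|^2,|t|^\alpha)\le\lambda g(t)\le C|t|^2 .
\label{eq:gbounds}
\end{equation}

\subsection{Size of the noise terms}

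\begin{lemma}\label{lem:moments}
For every image, unit cube $B$, $p\ge2$ and $j\ge0$,
\begin{gather}
\big\|\sup_B|\nabla^jQ|\big\|_p+\big\|\sup_B|\nabla^jG|\big\|_p\le C,\label{eq:Qmom}\\
\|L(t)\|_p\le CN^{-1/4}g(t)^{1/2},\qquad
\big\|\sup_B|\nabla^{j+1}L|\big\|_p\le CN^{-1/4}\lambda^{-1/2}.\label{eq:Lmom}
\end{gather}
If $\lambda\ge1$, then with probability at least $1-C/N$,
\begin{equation}
|L|\le N^{-1/8}(1+g)\quad\text{everywhere on }\TT.
\label{eq:Lsmall}
\end{equation}
\end{lemma}

\begin{proof}
Whittle's inequalities~\cite{whittle} state that $\|a\cdot\xi\|_p\le C\|a\|$, and that $\eta\cdot A\xi$ and $\xi\cdot A\xi-\tr A$ have $L^p$ norm at most $C(\tr A^TA)^{1/2}$. Frequencies are bounded, so each derivative of $T_t$ has bounded operator norm, and each derivative of $T_tI$ of positive order has norm at most $CD$. Together with $\sigma D/s=N^{-1/4}\lambda^{-1/2}$, this gives the bounds for $Q$ and $L$ at a single point. Those for $G$ follow from stationarity. The Sobolev inequality $\sup_B|f|\le C\sum_{i\le d}\int_B|\nabla^if|$ extends them to suprema.

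If $\lambda\ge1$, apply the first bound in Eq.~\eqref{eq:Lmom} at the point of $B$ where $g$ is smallest, and the second on $B$. This gives $\|\sup_B|L|/(1+g)\|_{16}\le CN^{-1/4}$. Markov's inequality and a union bound over $N$ cubes give Eq.~\eqref{eq:Lsmall}.
\end{proof}

\section{Statistics of the standard method at all noise levels}

The matrix form of Eq.~\eqref{eq:cbs} is
\begin{equation}
\Sigma=2\sigma^2H^{-1}+\frac{\pi^2}{3}(1-n^{-2})N\sigma^4H^{-2}.
\end{equation}
Under the growth condition its eigenvalues are of order $v^2$, where $v=(\lambda N^{-1/2}+\lambda^2)^{1/2}$. Thus the predicted error is small compared with a pixel exactly when $\lambda$ is small. For large $\lambda$ we need the volume of shifts whose mismatch is below the noise scale, an inverse temperature, and a length:
\begin{equation}
\Omega=\operatorname{vol}\{t\in\TT:g(t)\le1\},\qquad u=\sqrt{2\log\Omega},\qquad
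w=\max\{|t|:ug(t)\le1\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume the growth condition~\eqref{eq:growth}.
\begin{enumerate}
\item[(a)] For every $n$ and every $\lambda\le1$,
\[
\big\|\Sigma^{-1/2}\av{\tau\tau^T}\Sigma^{-1/2}-\Id\big\|\le Cv .
\]
\item[(b)] Let $n\to\infty$, $\lambda\to\lambda_0\in(0,\infty)$, and $g\to g_\infty$ pointwise on $\RR^d$. Then $\tau$ converges in law, with all moments, to the almost surely unique maximizer of $G-g_\infty$.
\item[(c)] Let $n\to\infty$ and $\lambda\to\infty$, at any relative speed. Let $\tau_B$ have the Boltzmann density on $\TT$ proportional to
\begin{equation}
e^{-ug(t)}=\exp\left(-\frac{\sqrt{2\log\Omega}}{\sigma^2\sqrt N}\,\rho(t)\right).
\label{eq:boltzmann}
\end{equation}
Then $\tau$ and $\tau_B$ can be coupled so that $\|\tau-\tau_B\|_p=o(w)$ for every finite $p$. Moreover $\av{\tau\tau^T}\sim\av{\tau_B\tau_B^T}$, and the eigenvalues of these matrices are of order $w^2$.
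\end{enumerate}
\end{theorem}

These cases are exhaustive. Since $|\nabla^2g|\le C/\lambda$, every sequence with $n\to\infty$ has a subsequence on which $\lambda\to0$, or (b) applies, or (c) applies.

For textures or lattices, distant false matches compete with the true shift and the growth condition can fail. To describe this competition, define for $y\ge\sqrt d$ and $S\subset\TT$ the decreasing functions
\begin{equation}
\mu(y)=\frac{(\pi/6)^{d/2}}{\sqrt{2\pi}}\,y^{d-1}e^{-y^2/2},\qquad
\Lambda_S(y)=\int_S\mu(y+g(t))\rmd t .
\end{equation}
Let $\nu_S$ be the probability measure on $S$ with density proportional to
\begin{equation}
\int_{\sqrt d}^\infty|\mu'(y+g(t))|\,e^{-\Lambda_S(y)}\rmd y .
\label{eq:nu}
\end{equation}
The normalizing constant is $1-e^{-\Lambda_S(\sqrt d)}$.

\begin{theorem}\label{thm:all}
Fix $\kappa\in(0,1)$, as small as desired. Let $n\to\infty$ along any sequence of images and noise levels with $\lambda\ge n^{4\kappa}$. Then $\tau$ can be coupled with a sample $\tau'$ from $\nu_\TT$ so that $\PP(|\tau-\tau'|>\sqrt d\,n^\kappa)\to0$.
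\end{theorem}

We prove these statements in order of increasing noise.

\subsection{Variance below one pixel}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Tile $\TT$ by unit cubes $B_z$ centered at the integer points. For $z\ne0$, Eqs.~\eqref{eq:growth}--\eqref{eq:gbounds} give $g\asymp g(z)\ge c/\lambda$ on $B_z$. If $\tau\in B_z$, the inequality $F(\tau)\ge F(0)$ forces $cg(z)\le\sup_{B_z}(|L|+|Q|)+|Q(0)|$. By Lemma~\ref{lem:moments}, for every $q\ge2$ and every $\lambda$,
\begin{equation}
\PP(\tau\in B_z)\le C\big(N^{-1/4}g(z)^{-1/2}+g(z)^{-1}\big)^q\qquad(z\ne0).
\label{eq:cube}
\end{equation}
By Eq.~\eqref{eq:gbounds} the right side is at most $Cv^q|z|^{-q\alpha/2}$.

Put $Z=\lambda(L+Q)$. The suprema of $|\nabla Z|$ and $|\nabla^2Z|$ over $B_0$ have $L^p$ norm at most $Cv$. If $\tau\in B_0$, then $F(\tau)\ge F(0)$ gives $c|\tau|^2\le|\tau|\sup_{B_0}|\nabla Z|$. Summing Eq.~\eqref{eq:cube} with $q$ large, we conclude that whenever $\lambda$ is bounded,
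\begin{equation}
\|\tau\|_p\le Cv,\qquad \PP(\tau\notin B_0)\le Cv^4 .
\label{eq:taumom}
\end{equation}

Now let $\tau_0=D^2H^{-1}\nabla Z(0)$. The maximizer satisfies $\nabla\rho(\tau)=D^2\nabla Z(\tau)$, and $|\nabla\rho(t)-Ht|\le CD^2|t|^3$. On the event $\tau\in B_0$, therefore,
\[
|\tau-\tau_0|\le C|\tau|^3+C|\tau|\sup_{B_0}|\nabla^2Z| .
\]
H\"older's inequality and Eq.~\eqref{eq:taumom}, applied on this event and on its complement, give $\|\tau-\tau_0\|_2\le Cv^2$.

The vectors $s\nabla L(0)$ and $s\nabla Q(0)$ are centered and uncorrelated. Their covariances are $2\sigma^2H$ and $\sigma^4\sum_kkk^T=\sigma^4N(\pi^2/3)(1-n^{-2})\Id$. Hence $\av{\tau_0\tau_0^T}=\Sigma$ and $\|\av{\tau\tau^T}-\Sigma\|\le Cv^3$.
\end{proof}

The vector $\tau_0$ is the leading term in the expansion of~\cite{cbs}. It treats $\nabla Q$ as constant between $0$ and $\tau$, which is legitimate only within a pixel.

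\subsection{Crossover at one pixel}

We next replace $Q$ by $G$. The argument uses Lindeberg's method with a smoothed maximum, as in~\cite{chatterjee,cck}. All cubes are parallel to the axes, and we write $\Phi_a(y)=\PP(\max_{[0,a]^d}G\le y)$.

\begin{lemma}\label{lem:compare}
Fix $K$ and let $2\le\ell\le n$. Let $B_1,\dots,B_J\subset\TT$ be cubes with sides $a_j\in[1,n/2]$, mutual distances at least $\ell$, and total volume at most $\ell^K$. With $\epsilon=C\ell^{-1/10}$, for all real $y_1,\dots,y_J$,
\[
\prod_j\Phi_{a_j}(y_j-\epsilon)-\epsilon\le\PP\Big(\sup_{B_j}Q\le y_j\text{ for all }j\Big)\le\prod_j\Phi_{a_j}(y_j+\epsilon)+\epsilon .
\]
\end{lemma}

\begin{proof}
Place an independent copy of $G$ on each cube. Choose a grid $t_1,\dots,t_m$ in the cubes with mesh at most $1/\ell$ and $2\le m\le C\ell^{K+d}$. By Eq.~\eqref{eq:Qmom}, the gradients of $Q$ and of these copies are at most $\ell^{1/2}$ on all cubes, except with probability $C/\ell$. Passing to the grid then changes each supremum by at most $C\ell^{-1/2}$.

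Let $j(i)$ index the cube containing $t_i$. Put $\theta=\ell^{1/10}$, $\beta=\theta\log m$, and
\[
h(x)=\chi\Big(\frac\theta\beta\log\sum_ie^{\beta(x_i-y_{j(i)})}\Big),
\]
where $\chi:\RR\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $h=1$ if $\max_i(x_i-y_{j(i)})\le0$, and $h=0$ if this maximum is at least $2/\theta$. The absolute values of the second and third partial derivatives of $h$ sum to at most $C\beta^2$ and $C\beta^3$, respectively.

Condition on $\xi$. Then $Q(t_i)=N^{-1/2}\sum_x\eta_xb_{xi}$, where $x$ runs over pixels and $b_{xi}=(T_{\Delta+t_i}\xi)_x$. Orthogonality gives $\|b_{xi}\|_p\le C$. Replace the $\eta_x$ by standard normals one at a time and expand $h$ to third order. After averaging over $\xi$, the total change in $\av h$ is at most
\[
C\beta^3N^{-3/2}\sum_x\av{\max_i|b_{xi}|^3}\le C\beta^3N^{-1/2}m^{3/p}.
\]

The vector is now conditionally Gaussian, with covariance $N^{-1}\xi\cdot T_{t_i-t_{i'}}\xi$. Each entry is within $CN^{-1/2}$ in $L^p$ of $r_n(t_i-t_{i'})$, where
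\[
r_n(t)=\frac{\tr T_t}{N}=\prod_{i=1}^d\frac{\sin\pi t_i}{n\sin(\pi t_i/n)} .
\]
On $[-n/2,n/2]^d$ we have $|r_n-r|\le C/n$ and $|r_n(t)|\le C/|t|$. We use the first bound within a cube and the second between cubes. By Gaussian interpolation, the averages of $h$ under two centered Gaussian laws differ by at most $C\beta^2$ times the largest difference of their covariance entries. Passing to the independent copies of $G$ therefore costs at most $C\beta^2(N^{-1/2}m^{2/p}+\ell^{-1})$. Since $N\ge\ell$, both costs are at most $C\ell^{-1/10}$ for $p$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The same two replacements, with fixed points $t_i$ and any fixed smooth compactly supported $h$, show that the finite-dimensional laws of $Q$ converge to those of $G$. Equation~\eqref{eq:Qmom} gives tightness on compact sets. Locally uniformly, $L\to0$ in probability by Eq.~\eqref{eq:Lmom}, and $g\to g_\infty$ by equicontinuity. Thus $F$ converges in law to $G-g_\infty$, uniformly on compact sets.

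The limit attains its maximum. Indeed $g_\infty(t)\ge c|t|^\alpha$ for $|t|\ge1$, while $G(t)=o(|t|^\alpha)$ almost surely by Eq.~\eqref{eq:Qmom} and Borel--Cantelli. The maximizer is unique, because a continuous Gaussian process whose increments all have nonzero variance almost surely cannot attain its supremum twice~\cite[Lemma~2.6]{kim}. Since $\tau$ is tight by Eq.~\eqref{eq:taumom}, every joint subsequential limit of $(F,\tau)$ consists of $G-g_\infty$ and its maximizer. Equation~\eqref{eq:taumom} also gives convergence of all moments.
\end{proof}

\subsection{Large errors for arbitrary images}

When $\lambda$ is large, the estimate is decided among many high peaks of $Q$. The covariance of $G$ satisfies $r(t)=1-\pi^2|t|^2/6+o(|t|^2)$, $r(t)<1$ for $t\ne0$, and $r(t)\log|t|\to0$ at infinity. The classical tail and Gumbel theorems for such fields~\cite[Theorems~7.1 and~14.1]{piterbarg} (see also~\cite{dhs} for $d=2$) state that, as $y\to\infty$,
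\begin{equation}
1-\Phi_1(y)\sim\mu(y),\qquad\text{and}\qquad \Phi_a(y)\to e^{-x}\ \text{ if }\ a^d\mu(y)\to x\in(0,\infty).
\label{eq:evt}
\end{equation}
They imply
\begin{equation}
-\log\Phi_a(y)\sim a^d\mu(y)\qquad\text{whenever $a,y\to\infty$ with $a^d\mu(y)$ bounded.}
\label{eq:evt2}
\end{equation}
Only the case $a^d\mu(y)\to0$ needs checking. A union bound over unit cubes gives the upper bound. For the lower bound, choose integers $m$ with $(ma)^d\mu(y)\to x>0$. Then $m^d(1-\Phi_a(y))\ge1-\Phi_{ma}(y)\to1-e^{-x}$, and we let $x\to0$.

\begin{lemma}\label{lem:poisson}
Let $\ell\to\infty$, with $\ell^4\le\lambda$ and $n/\ell\ge2$ an integer. Tile $[-n/2,n/2)^d$ by half-open cubes of side $\ell$, called cells. For fixed $K$, let $S$ be a union of at most $\ell^K$ cells with $0\in S$ and $\PP(\tau\in S)\to1$. Then $\tau$ can be coupled with a sample from $\nu_S$ so that both lie in the same cell with probability tending to one. No growth condition is required.
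\end{lemma}

\begin{proof}
\emph{Step 1: the cells decouple.} Assign levels $y_j\ge\sqrt d$ to the cells $B_j$ of $S$, and suppose that $X=\ell^d\sum_j\mu(y_j)$ is bounded. Then $\min_jy_j\to\infty$. Multiplying each level by $1+O(\ell^{-c})$ changes $X$ by $o(1)$: terms with $y_j\le\log\ell$ change by a factor $1+o(1)$, and the other terms remain smaller than every power of $\ell$. We claim that
\begin{equation}
\PP\Big(\sup_{B_j}Q\le y_j\text{ for all }j\Big)=e^{-X}+o(1).
\label{eq:void}
\end{equation}

Cut each cell into subcubes of side $\ell'=\ell/(2\lfloor\sqrt\ell\rfloor)$, and remove the outer layer of subcubes to leave a core. The cores are $\ell'$-separated, so Lemma~\ref{lem:compare} and Eq.~\eqref{eq:evt2} prove Eq.~\eqref{eq:void} with cores in place of cells. Sort the removed subcubes into $2^d$ classes by the parities of their grid coordinates. Each class is $\ell'$-separated and fills a vanishing fraction of every cell. By the same two results, the probability that some subcube in a class exceeds its level tends to zero. This proves Eq.~\eqref{eq:void}.

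\emph{Step 2: restoring the image.} The function $\sqrt g=\|T_tI-I\|/\sqrt{2s}$ has Lipschitz constant at most $C\lambda^{-1/2}$, so it varies by at most $C/\ell$ on a cell. Given $y\ge\sqrt d$, choose $t_j$ in the closure of $B_j$ with $\ell^d\mu(y+g(t_j))=\Lambda_{B_j}(y)$. On the event~\eqref{eq:Lsmall},
\[
y+g(t)-L(t)=\big(1+O(\ell^{-1/8})\big)\big(y+g(t_j)\big)\qquad(t\in B_j).
\]
Let $A\subset S$ be any union of cells, and write $\bar A=S\setminus A$ and $F_A=\sup_AF$. Step 1 gives
\begin{equation}
\PP(F_A\le y,\ F_{\bar A}\le y')=e^{-\Lambda_A(y)-\Lambda_{\bar A}(y')}+o(1)
\label{eq:joint}
\end{equation}
whenever $y,y'\ge\sqrt d$ and the exponent is bounded.

\emph{Step 3: locating the maximum.} Since $g=o(1)$ on the cell containing $0$, we have $\Lambda_S(\sqrt d)\to\infty$. Fix an integer $m$ and define $z_i$ by $\Lambda_S(z_i)=i/m$ for $1\le i\le m^2$. The events $\{z_{i+1}<F_A\le z_i,\ F_{\bar A}\le z_{i+1}\}$ are disjoint, and each excludes $\tau\in\bar A$. The function $\Lambda_{\bar A}$ varies by at most $1/m$ on $[z_{i+1},z_i]$. By Eq.~\eqref{eq:joint}, the $i$th event therefore has probability at least
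\[
e^{-1/m}\int_{z_{i+1}}^{z_i}|\Lambda_A'(y)|\,e^{-\Lambda_S(y)}\rmd y-o(1).
\]
The same integral over $[\sqrt d,\infty)$ equals $\nu_S(A)+o(1)$, and the part outside $[z_{m^2},z_1]$ is at most $e^{-m}+1/m$. Summing over $i$ and then letting $m\to\infty$ gives $\PP(\tau\in A)\ge\nu_S(A)-o(1)$. This holds for every sequence of sets $A$. The laws of the two cell labels thus approach each other in total variation, which yields the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Apply Lemma~\ref{lem:poisson} with $S=\TT$ and $\ell=n/\lceil n^{1-\kappa}\rceil$.
\end{proof}

\subsection{Variance beyond one pixel}

A limit law alone does not determine the variance, which could be dominated by rare distant matches. Under the growth condition we can rule this out, and Eq.~\eqref{eq:nu} reduces to a Boltzmann factor.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
\emph{Step 1: scales.} By Eq.~\eqref{eq:gbounds},
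\begin{equation}
c\min(\lambda^{1/2},n)^d\le\Omega\le C\min(\lambda^{1/\alpha},n)^d,
\label{eq:Omega}
\end{equation}
so $u\to\infty$. Some point of norm $w$ has $ug\le1$, and every point of larger norm has $ug>1$. Equations~\eqref{eq:growth} and~\eqref{eq:reverse} give
\begin{equation}
ug(t)\le C(1+|t|/w)^2\ \text{ on }\TT,\qquad ug(t)\ge c_0(|t|/w)^\alpha\ \text{ for }|t|>w.
\label{eq:well}
\end{equation}
Note that $w/\sqrt d\le n/2$. It follows that $cw^d\le\Omega\le Cw^du^{d/\alpha}$, so $w^d=\Omega^{1+o(1)}$ and $u\sim\sqrt{2d\log w}$. It also follows that $\int_\TT e^{-ug}\asymp w^d$, that $\|\tau_B\|_p\le Cw$, and that the eigenvalues of $\av{\tau_B\tau_B^T}$ are of order $w^2$.

\emph{Step 2: tails.} Let $E_R=\{t\in\TT:Rw<|t|\le2Rw\}$. We show that for each $p$, far enough along the sequence,
\begin{equation}
\PP(\tau\in E_R)\le CR^{-p}\qquad\text{for all }R\ge1.
\label{eq:shell}
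\end{equation}
We may assume that $R$ exceeds a large constant. Put $\delta=1/(20(p+d))$. If $R\ge w^\delta$, the shell meets at most $CR^{d+d/\delta}$ unit cubes $B_z$, and each has $g(z)\ge cR^\alpha/u\ge cR^{\alpha/2}$. Then Eq.~\eqref{eq:cube} with $q$ large gives Eq.~\eqref{eq:shell}.

Suppose instead that $R\le w^\delta$, so that $w^{-1/20}\le R^{-p-d}$. For large $a$ define $b(a)$ by $a^d\mu(b(a))=1$. Set
\[
J=\lceil R\rceil,\qquad a_0=\frac{w}{2J\sqrt d}\ge\sqrt w,\qquad
y_-=b(a_0)-\frac1u,\qquad y_+=b(wR^{p+d})+\frac1u .
\]
For $a\ge\sqrt w$ the derivative of $b$ with respect to $\log a$ is $d/(b-(d-1)/b)\le C/u$. Hence $y_+-y_-\le C(\log R)/u$. In both uses of Lemma~\ref{lem:compare} below, $\epsilon\le Cw^{-1/20}\le1/u$.

Cover $E_R$ by $CR^d$ cubes of side $w/\sqrt d$. Applying Lemma~\ref{lem:compare} to each separately, followed by Eq.~\eqref{eq:evt} and a union bound, gives
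\[
\PP\Big(\sup_{E_R}Q>y_+\Big)\le CR^d\big(R^{-d(p+d)}+w^{-1/20}\big)\le CR^{-p}.
\]
The cube $[0,w/\sqrt d]^d$ contains a row of $J$ cubes of side $a_0$ separated by gaps $a_0$. Since $\Phi_{a_0}(b(a_0))\to e^{-1}$, Lemma~\ref{lem:compare} gives
\[
\PP\Big(\sup_{|t|\le w}Q\le y_-\Big)\le2^{-J}+Cw^{-1/20}\le CR^{-p}.
\]
Equation~\eqref{eq:Lsmall} fails with probability at most $C/N\le CR^{-p}$. Outside these three exceptional events, Eq.~\eqref{eq:well} and $uN^{-1/8}\to0$ imply
\[
u\Big(\sup_{E_R}F-\sup_{|t|\le w}F\Big)\le C\log R+C-\tfrac12c_0R^\alpha<0 .
\]
This proves Eq.~\eqref{eq:shell}. Summing over dyadic $R$ gives $\|\tau\|_p\le Cw$ for every $p$.

\emph{Step 3: the Boltzmann factor.} Choose $\ell$ between $\frac12\min(\lambda,n)^{1/4}$ and $\min(\lambda,n)^{1/4}$, with $n/\ell$ an integer. By Step 1, $\ell=o(w)$ and $w\le\ell^C$. Let $S$ be the union of the cells meeting $\{|t|\le w^2\}$. By Step 2, Lemma~\ref{lem:poisson} applies to $S$.

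The measure $\nu_S$ is a mixture over $y$ of the densities on $S$ proportional to $|\mu'(y+g)|$. The mixing weight is proportional to $|\Lambda_S'(y)|e^{-\Lambda_S(y)}$. For each fixed $\theta>0$, the identity
\[
\mu(y+g)/\mu(y)=(1+g/y)^{d-1}e^{-yg-g^2/2}
\]
and Eq.~\eqref{eq:well} give $\Lambda_S(\theta u)\asymp w^d\mu(\theta u)=\Omega^{1-\theta^2+o(1)}$. The weight therefore concentrates on $y=(1+o(1))u$.

For such $y$, the ratio $\mu'(y+g)/\mu'(y)$ is at most $Ce^{-ug/2}$ everywhere. It equals $(1+o(1))e^{-ug}$ uniformly on $|t|\le Rw$ for each fixed $R$. By Eq.~\eqref{eq:well}, the total variation distance between $\nu_S$ and the law of $\tau_B$ tends to zero.

We can thus couple $\tau$ and $\tau_B$ so that $|\tau-\tau_B|\le\sqrt d\,\ell=o(w)$ with probability tending to one. All moments of $\tau/w$ and $\tau_B/w$ are bounded, so $\|\tau-\tau_B\|_p=o(w)$. The statement about second moments follows from Step 1.
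\end{proof}

\section{Oversampled and power-law images}\label{sec:examples}

\subsection{The quadratic law is an overestimate}

When the image is smooth over many pixels, the function $g_\infty$ in Theorem~\ref{thm:main}(b) is a parabola. For a positive definite matrix $W$, let $\tau_W$ be the maximizer of $G(t)-\frac12t^TWt$. Linearizing $G$ would predict the covariance $(\pi^2/3)W^{-2}$.

\begin{lemma}\label{lem:strict}
For every such $W$, the vector $\tau_W$ has an even log-concave density, and $(\pi^2/3)W^{-2}-\av{\tau_W\tau_W^T}$ is positive definite.
\end{lemma}

\begin{proof}
We use the Lagrangian map $X(t)=t-W^{-1}\nabla G(t)$ of Burgers theory~\cite{bec}, and the set
\[
\mathcal C=\{t:G(t+h)\le G(t)+h\cdot\nabla G(t)+\tfrac12h^TWh\ \text{ for all }h\}.
\]
A point $t$ maximizes $G(t)-\frac12(t-x)^TW(t-x)$ exactly when $t\in\mathcal C$ and $X(t)=x$. For each $x$ there is almost surely exactly one such point. By stationarity, the gradient of $G$ there has the law of $\nabla G(\tau_W)=W\tau_W$. On $\mathcal C$ we have $\nabla^2G\preceq W$.

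For a measurable function $\chi\ge0$, apply the area formula for $X$ on $\mathcal C$ to $\chi(\nabla G(t))\mathbf 1\{X(t)\in[0,1]^d\}$. Average, use stationarity, and integrate over $t$. The result is
\begin{equation}
\av{\chi(W\tau_W)}=\av{\chi(\nabla G(0))\,\omega\,\mathbf 1\{0\in\mathcal C\}},
\label{eq:area}
\end{equation}
where $\omega=\det(\Id-W^{-1}\nabla^2G(0))\,\mathbf 1\{\nabla^2G(0)\preceq W\}$.

Write $G(h)=G_0(h)+\nabla G(0)\cdot e(h)$ with $e=-3\nabla r/\pi^2$. Then $G_0$ is independent of $\nabla G(0)$, whose law is $\mathcal N(0,(\pi^2/3)\Id)$. Since $e$ is odd, $\omega$ depends only on $G_0$. By Eq.~\eqref{eq:area}, the density of $W\tau_W$ relative to this normal law is
\[
\varphi(z)=\big\langle\omega\,\mathbf 1\{G_0(h)-G_0(0)\le\tfrac12h^TWh+z\cdot(h-e(h))\ \text{ for all }h\}\big\rangle .
\]

The constraints are linear in $(G_0,z)$, and $\omega$ is log-concave in the Hessian. Marginals of log-concave functions are log-concave~\cite{prekopa}, so the average is log-concave in $z$ when only finitely many $h$ are used. A decreasing limit along a countable dense set of $h$ shows that $\varphi$ is log-concave. It is even because $G_0(-h)$ and $G_0(h)$ have the same law as fields. It is bounded by $\av\omega$. Finally, taking $h=-(1+\sup|e|)z/|z|$ shows that $\varphi(z)\to0$ as $|z|\to\infty$.

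These four properties persist when we average over the Gaussian coordinates orthogonal to a unit vector $a$. The density of $x=a\cdot W\tau_W$ relative to $\mathcal N(0,\pi^2/3)$ is therefore nonincreasing in $|x|$ and tends to zero. It has mean one and strictly negative covariance with $x^2$ under that normal law. Hence $\av{(a\cdot W\tau_W)^2}<\pi^2/3$ for every $a$.
\end{proof}

\subsection{The full error curve of a smooth scene}

Fix a real scene $f$ on $(\RR/\ZZ)^d$ with square-integrable gradient, invariant under no nonzero shift. Sample it at increasing resolution by setting $I_k=\sqrt N\hat f_j$ for $k=2\pi j/n$. Its mismatch is $\rho_f(x)=\sum_j|\hat f_j|^2(1-\cos2\pi j\cdot x)$.

The indices with $\hat f_j\ne0$ generate $\ZZ^d$, so finitely many of them do. Their contribution to $\rho_f$ vanishes only at $0$, where its Hessian is positive definite. Hence $\rho(t)\asymp N|t/n|^2$ for large $n$. The growth condition holds with $\alpha=2$, and $\lambda\asymp\sigma^2n^2/\sqrt N$. By dominated convergence, $\rho(nx)/N\to\rho_f(x)$ uniformly, $H/D^2$ tends to a positive definite matrix $\hat H$, and
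\begin{equation}
g(t)=(1+o(1))\,\frac{t^T\hat Ht}{2\lambda}\qquad\text{uniformly for }|t|=o(n).
\label{eq:parabola}
\end{equation}
Define the crossover function $V(\lambda)=\av{\tau_W\tau_W^T}$ with $W=\hat H/\lambda$. For isotropic scenes $\hat H=\Id$, and $V$ depends only on the dimension.

\begin{theorem}\label{thm:smooth}
For such a scene, let $n\to\infty$ with arbitrary noise levels $\sigma=\sigma_n$.
\begin{enumerate}
\item[(a)] If $\sigma^2=o(\sqrt{N\log N})$, then
\begin{equation}
\av{\tau\tau^T}\sim2\sigma^2H^{-1}+V(\lambda),\qquad
V(\lambda)\sim\begin{cases}(\pi^2/3)\lambda^2\hat H^{-2},&\lambda\to0,\\[2pt]
\lambda\hat H^{-1}/\sqrt{d\log\lambda},&\lambda\to\infty.\end{cases}
\label{eq:curve}
\end{equation}
\item[(b)] If $\sigma^2/\sqrt{2N\log N}\to\Theta\in(0,\infty]$, then $\tau/n$ converges in law to the density proportional to $e^{-\rho_f(x)/\Theta}$ on the unit torus.
\item[(c)] The prediction $\av{\tau\tau^T}\sim\Sigma$ holds if and only if $\lambda\to0$.
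\end{enumerate}
\end{theorem}

\begin{proof}
For (a) we may assume that $\lambda$ has a limit in $[0,\infty]$. If the limit is zero, Theorem~\ref{thm:main}(a) gives $\av{\tau\tau^T}\sim\Sigma$. If it is $\lambda_0\in(0,\infty)$, Theorem~\ref{thm:main}(b) and Eq.~\eqref{eq:parabola} give $\av{\tau\tau^T}\to V(\lambda_0)$.

If $\lambda\to\infty$, then $\Omega\asymp\min(\sqrt\lambda,n)^d$ and $\lambda=o(n^2\sqrt{\log n})$. Hence $u\sim\sqrt{d\log\lambda}$ and $\sqrt{\lambda/u}=o(n)$. By Eq.~\eqref{eq:parabola} and dominated convergence, $\tau_B\sqrt{u/\lambda}$ tends to $\mathcal N(0,\hat H^{-1})$ with its moments. Theorem~\ref{thm:main}(c) then gives $\av{\tau\tau^T}\sim\lambda\hat H^{-1}/\sqrt{d\log\lambda}$. In the last two cases the term $2\sigma^2H^{-1}$, of order $\lambda/\sqrt N$, is negligible.

It remains to match these limits with $V(\lambda)$. Given any sequence $\lambda_i$ with a limit in $[0,\infty]$, choose $n_i$ so large that $N_i^{-1/2}\ll\lambda_i\ll n_i$ and $\av{\tau\tau^T}\sim V(\lambda_i)$. This is possible by Theorem~\ref{thm:main}(b) at each fixed $\lambda_i$. The three cases above then show that $V$ is continuous and has the stated asymptotics, which proves (a).

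In (b) we have $\lambda/n^2\to\infty$, so eventually $\Omega=N$. Then $ug(nx)\to\rho_f(x)/\Theta$ uniformly, and Theorem~\ref{thm:main}(c) applies.

For (c), sufficiency is Theorem~\ref{thm:main}(a). If $\lambda\to\lambda_0\in(0,\infty)$ along a subsequence, then $\Sigma\to(\pi^2/3)\lambda_0^2\hat H^{-2}$, which strictly exceeds $V(\lambda_0)$ by Lemma~\ref{lem:strict}. If $\lambda\to\infty$, then $\av{|\tau|^2}\asymp w^2\le C\lambda$, whereas $\tr\Sigma\ge c\lambda^2$.
\end{proof}

As the noise increases, the root mean square error is first linear in $\sigma$, then quadratic, then linear again up to a factor $(\log\lambda)^{-1/4}$, and finally comparable with the image size. The exponent $1/4$ is Kida's, with $\lambda$ playing the role of time. The theorem confirms the suspicion in~\cite{cbs} that the expansion breaks down for large images at high noise, and it fixes the sign of the discrepancy.

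\subsection{Coarse graining and Super Registration}

Take Gaussian noise and the same scene. Coarse-grain by a factor $a=n/m$, with $m$ odd, by keeping only the modes $|j|_\infty<m/2$. Super Registration~\cite{cbs} with this Fourier cutoff gives the same estimate, because minimizing $|\phi_k-I_k|^2+|\psi_k-e^{-ik\cdot t}I_k|^2$ over $I_k$ leaves $\frac12|\psi_k-e^{-ik\cdot t}\phi_k|^2$.

After division by $a^{d/2}$, the retained coefficients are exactly the data for $f$ on $m^d$ pixels with noise level $\sigma a^{-d/2}$. The parameter of this smaller problem is $\lambda_a\sim\lambda a^{-2-d/2}$. If $m\to\infty$ and $\sigma^2a^{-d}=o(\sqrt{m^d\log m})$, Theorem~\ref{thm:smooth} gives, in the original pixel units,
\begin{equation}
\av{\tau\tau^T}\sim2\sigma^2H^{-1}+a^2V(\lambda_a).
\label{eq:coarse}
\end{equation}
For small $\lambda_a$ the excess variance falls as $a^{-d-2}$, which for $d=2$ is the $a^{-4}$ law of~\cite{cbs}. For large $\lambda_a$ it falls only as $a^{-d/2}$, up to a logarithm.

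Within the range of Eq.~\eqref{eq:coarse}, the CRB is attained if and only if $\lambda_am^{d/2}\to0$, that is, $m^{d+2}\sigma^2/N\to0$. A suitable cutoff therefore exists whenever $\sigma^2=o(N)$, in agreement with the efficiency of filtered estimators in related models~\cite{dgt}. The unfiltered method already ceases to be consistent when $\sigma^2\asymp\sqrt{N\log N}$.

\subsection{Power-law spectra}

Let $|I_k|^2=|k|^{-d-\alpha}e^{-|k|^2/k_c^2}$ for $k\ne0$, with $0<\alpha<2$ and $k_c$ fixed. The spectrum of the test images in~\cite{cbs} corresponds to $d=2$ and $\alpha=1.6$. Splitting the sum for $\rho$ at $|k|=1/|t|$ gives $\rho(t)\le CN\min(|t|^2,|t|^\alpha)$. For $1\ll|t|\ll n$ it is a Riemann sum in $q=k|t|$, dominated by $|q|^{-d-\alpha}\min(|q|^2,2)$, and so
\[
\rho(t)\sim c_\alpha N|t|^\alpha,\qquad c_\alpha=(2\pi)^{-d}\int_{\RR^d}\frac{1-\cos q_1}{|q|^{d+\alpha}}\rmd q .
\]
A matching lower bound comes from the modes in a small fixed ball when $|t|$ is bounded, and from the lowest mode along each axis when $|t|\asymp n$. Every sequence of shifts has a subsequence of one of these three kinds. Hence $\rho(t)\asymp N\min(|t|^2,|t|^\alpha)$ uniformly for large $n$, and the growth condition holds.

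For $1\ll\lambda\ll n^\alpha$ we have $\Omega\asymp\lambda^{d/\alpha}$. By Theorem~\ref{thm:main}(c) and dominated convergence, $\tau/w_0$ tends with all moments to the density proportional to $e^{-|x|^\alpha}$, where
\begin{equation}
w_0=\left(\frac{\sigma^2}{c_\alpha\sqrt{(2d/\alpha)N\log\lambda}}\right)^{1/\alpha},\qquad
\av{|\tau|^2}\sim\frac{\Gamma((d+2)/\alpha)}{\Gamma(d/\alpha)}\,w_0^2 .
\end{equation}
The error is no longer Gaussian. For $\alpha=1.6$ it grows as $\sigma^{5/4}$, up to a logarithm, where Eq.~\eqref{eq:cbs} predicts $\sigma^2$.

\section{Conclusion}

The variance formula of Clement, Bierbaum and Sethna is the subpixel limit of a law that covers all noise levels. Once the error exceeds a pixel, the standard method selects one of many noise peaks, weighted by a Boltzmann factor of the noiseless mismatch. The error then depends on the shape of the mismatch and not only on its curvature. To leading order it depends on the noise distribution only through its variance.

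Our results concern two periodic images. The formulas at and beyond one pixel are asymptotic, and we have not bounded their rate of convergence. Theorem~\ref{thm:all} describes the distribution of the error but not its moments. Edge effects, the joint registration of many images, and cutoffs selected from the data by the evidence remain to be analyzed.

\end{document}
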